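\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tP}{\tilde\Phi}
\newcommand{\tY}{\tilde Y}

\title{Optimal support recovery for multiple measurement vectors\\ under general perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the support of a jointly $k$-sparse matrix can be recovered from multiple
measurement vectors (MMV) if both the sensing matrix and the measurements are perturbed
adversarially. The matrix perturbation has norm at most $\varepsilon$ on every $k$ columns, and
the measurement noise is bounded in a known left unitarily invariant norm. Fix
$\gamma\in(0,1/2]$. We assume that the available sensing matrix has a restricted isometry constant
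$\delta<1$, not necessarily small, at an order proportional to $k/(\gamma(1-\delta))$, and that
$\varepsilon\le(1-\delta)/20$. The threshold for detecting a row is then $td=2$. Here $t$ is the
best signal-to-noise ratio of the row over all linear combinations of the measurement vectors, and
$d$ is the distance from its column to the spans of competing supports. The two sides of the
threshold match up to a factor $1+O(\gamma+\varepsilon/(1-\delta))$ and an enlargement of the
competing supports from size $k$ to the order above. The positive side is attained by a decoder
that reports no false index and takes polynomial time for the usual noise norms. If only the
sensing matrix is perturbed, $t$ depends on the signal through a leverage score alone. The decoder
rests on a variant of orthogonal matching pursuit which, under the same isometry assumption and
with $O(k/(\gamma(1-\delta)))$ columns, comes within $1+\gamma$ of the best $k$-term residual in
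any prescribed left unitarily invariant norm.
\end{abstract}

\section{Introduction}

Compressive sensing reconstructs a sparse vector $x$ from an under-determined system $y=\Phi x$,
where $\Phi\in\F^{m\times n}$ and $\F$ is $\mathbb R$ or $\mathbb C$. In the multiple measurement
vectors (MMV) problem, $L$ such systems share their sensing matrix and their support:
\begin{equation}
Y=\Phi X,\qquad X\in\F^{n\times L}.
\end{equation}
The matrix $X$ is $k$-sparse, meaning that at most $k$ of its rows are nonzero. In
magnetoencephalography \cite{Cotter} and in the modulated wideband converter \cite{MWC}, these rows
mark the active sources or the occupied bands, so the support itself is of interest. The standard
greedy method is orthogonal matching pursuit for MMV (OMPMMV) \cite{TGS,ChenHuo}.

In an actual system neither $Y$ nor $\Phi$ is known exactly. Under the general perturbations of
Herman and Strohmer \cite{HS}, the decoder receives
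\begin{equation}\label{model}
\tY=Y+B,\qquad \tP=\Phi+E .
\end{equation}
Ding, Chen and Gu \cite{DCG} proved that OMPMMV still finds the support if the restricted isometry
constant $\delta_{k+1}$ is below $1/(2\sqrt k+1)$ by a margin that depends on $B$ and $E$. Their
hypothesis confines the relative perturbations to $O(1/k)$. They also observed that measurement
vectors can be more robust together than one at a time. This raises two questions. How large can
the perturbations be for a given $X$? Can an efficient algorithm reach that limit?

Other work gives sufficient conditions of three kinds. First, the analysis of OMPMMV has been
refined. An isometry constant of order $1/\sqrt k$ is unavoidable for recovery in $k$ steps
\cite{Determe}, and the noise can be measured in the spectral norm if the coherence is below
$1/(2k-1)$ \cite{ZhangKim}. Second, subspace methods \cite{DE,LBJ,SSMP} profit from the rank $r$
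of $X$, a typical condition being $\delta_{k+1}=O(\sqrt{r/k})$ \cite{SSMP}. Row norms of an
orthonormal basis of the signal space, that is, leverage scores, already occur in the analysis of
\cite{LBJ}. Third, convex and thresholding methods allow a constant $\delta$
\cite{EM,Foucart,BCHJ}, but their error bounds involve $\|B-EX\|_{\rm F}$. Comparing such a bound
with the weakest row permits only matrix perturbations of order
$\min_{j\in\supp(X)}\|X(j)\|_2/\|X\|_{\rm F}$. For $k$ nonzero rows this is at most $1/\sqrt k$,
and it vanishes as the dynamic range grows. We know of no condition for (\ref{model}) that has been
matched, signal by signal, by a converse for all decoders.

This paper gives such a condition, with its leading constant. The sensing matrix may have any
isometry constant $\delta<1$ at an order proportional to $k/(\gamma(1-\delta))$, where $\gamma$ is
an accuracy parameter, and the matrix perturbation must be at most $(1-\delta)/20$. The sufficient
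and the necessary condition differ by a factor that tends to one with $\gamma$ and the matrix
perturbation, and by the size of the competing supports. The second difference disappears as
$\delta\to0$. The main step is a pursuit that works in the norm whose unit ball is the set of
possible perturbations $B-EX$. In general that norm is neither smooth nor invariant under rotations
of the measurement vectors.

\subsection{Notations and Assumptions}

The $j$th row of $M$ is $M(j)$, and $\supp(M)$ is the set of indices of its nonzero rows. The
columns of $\Phi$ are $\phi_j$, and $\Phi_\Lambda$ consists of those indexed by $\Lambda$. We write
$M^\Hh$ for the adjoint, $M^\dag$ for the pseudoinverse, $\sigma_{\min}(M)$ for the least nonzero
singular value, and $\langle G,M\rangle=\operatorname{Re}\tr(G^\Hh M)$. The spectral, Frobenius
and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The largest spectral
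norm of $k$ columns of $E$ is $\|E\|_2^{(k)}$. For a vector $h$, let $h(J)=\sum_{j\in J}h_j$.

A \emph{left-invariant norm} is a function $f$ on matrices with $L$ columns that is a norm on each
$\F^{p\times L}$ and satisfies
\begin{equation}\label{ideal}
f(AM)\le\|A\|_2\,f(M)
\end{equation}
whenever $AM$ is defined. Its dual norm is $f^*$. Examples are the three norms above, the weighted
maximum and the weighted sum of the column norms, and $\max_{v\in V}\|Mv\|_2$ for a compact spanning
set $V\subset\F^L$.

Fix $\varepsilon\ge0$ and a left-invariant norm $g$. The perturbations are \emph{admissible} if
\begin{equation}\label{adm}
\|E\|_2^{(k)}\le\varepsilon,\qquad g(B)\le1 .
\end{equation}
They may depend on $X$ and on each other. The Frobenius budget of \cite{DCG} corresponds to
$g=\|\cdot\|_{\rm F}/\eta$. The decoder knows $k$, $\varepsilon$, $g$ and a bound $\delta$ on the
isometry constant of $\tP$.

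\section{Background}

\subsection{Orthogonal Matching Pursuit for MMV}

Let $P_\Lambda$ be the orthogonal projection onto the range of $\Phi_\Lambda$, and let
$P_\Lambda^\perp=I-P_\Lambda$. OMPMMV keeps an index set $\Lambda$ and the least squares residual
$R=P_\Lambda^\perp Y$. Each iteration adds an index that maximizes $\|\phi_j^\Hh R\|_2$. Three facts
hold however the indices are chosen. One has $\Phi_\Lambda^\Hh R=0$. Every later residual is an
orthogonal projection of $R$, so $f(R)$ never increases for a left-invariant $f$. Finally, if
$Y=\Phi X+W$ and $S=\supp(X)$, then
\begin{equation}\label{res}
P_{S\cup\Lambda}^\perp R=P_{S\cup\Lambda}^\perp W .
\end{equation}

\subsection{The Restricted Isometry Property (RIP)}

The matrix $\Phi$ satisfies the RIP of order $q$ with constant $\delta<1$ if
\[
(1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta)\|u\|_2^2
\]
for all $q$-sparse $u$. The least such constant is $\delta_q$. For $|\Omega|\le q$ it follows that
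$\|\Phi_\Omega^\Hh\Phi_\Omega-I\|_2\le\delta$, $\|\Phi_\Omega\|_2\le\sqrt{1+\delta}$ and
$\|\Phi_\Omega^\dag\|_2\le1/\sqrt{1-\delta}$. By (\ref{ideal}), every $q$-sparse matrix $M$ therefore
obeys
\begin{equation}\label{ripf}
f(M)\le f(\Phi M)/\sqrt{1-\delta}.
\end{equation}
A matrix with independent $\mathcal N(0,1/m)$ entries has this property with high probability once
$m\ge c\,\delta^{-2}q\log(en/q)$, where $c$ is an absolute constant \cite[Ch.~9]{FR}.

\section{Contributions}

The basic routine is voting OMP (VOMP), shown in Table~\ref{alg}. It differs from OMPMMV in two
ways. The match step is adapted to a norm $f$. Moreover, the $s$ best indices accumulate votes from
one iteration to the next, and an index is selected when its total reaches one. For
$f=\|\cdot\|_{\rm F}$ and $s=1$, VOMP makes the same choices as OMPMMV.

\begin{table}[ht]
\caption{The VOMP Algorithm}\label{alg}
\begin{center}
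\begin{tabular}{l}
\hline
{\bf Input:} $Y$, $\Phi$, a left-invariant norm $f$, integers $s\le n$ and $N$;\\
{\bf Initial state:} $R=Y$, $\hat X=0$, $\Lambda=\emptyset$, $w=0\in\mathbb R^n$;\\
{\bf Repeat} $N-1$ times, stopping early if $R=0$ or if the match step gives $h=0$:\\
\quad match step:\\
\qquad choose $G$ maximizing $\langle G,R\rangle$ subject to $f^*(G)\le1$;\\
\qquad $T=RG^\Hh$, \ $\rho=(TT^\Hh)^{1/2}/\|T\|_*$, \ $h_j=\phi_j^\Hh\rho\,\phi_j$ for all $j$;\\
\quad vote step:\\
\qquad $J=$ indices of the $s$ largest $h_j$;\\
\qquad $\theta=\min\{(1-w_j)/h_j:\ j\in J,\ h_j>0\}$;\\
\qquad $w_j=w_j+\theta h_j$ for all $j\in J$;\\
\quad identify step:\\
\qquad add to $\Lambda$ one index that attains the minimum $\theta$;\\
\quad update step:\\
\qquad $\hat X|_\Lambda=\Phi_\Lambda^\dag Y$, \ $R=Y-\Phi\hat X$;\\
{\bf Output:} $\hat X$ and $R$.\\
\hline
\end{tabular}
\end{center}
\end{table}

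For a matrix $Z$ with $L$ columns, define
\begin{equation}\label{fZ}
f_Z(M)=\min\{t\ge0:\ M=AZ+B',\ \|A\|_2\le t\varepsilon,\ g(B')\le t\}.
\end{equation}
The unit ball of $f_X$ contains every admissible $B-EX$. Since $X$ is unknown, the decoder first
estimates this norm and then tests each column by leaving it out. Its parameters are
$\gamma\in(0,1/2]$ and
\begin{equation}\label{par}
N=\left\lceil 2k\Big(1+\frac1\gamma\Big)\frac{1+\delta}{1-\delta}\right\rceil,\qquad
\bar k=N+k-1,\qquad \mu=\frac{4\varepsilon}{1-\delta}.
\end{equation}
All runs of VOMP below use $s=N$.
\begin{enumerate}
\item Run VOMP on $\tY$ and $\tP$ with the norm $f_{\tY}$. Call the estimate $\hat X$.
\item For each $j$, run VOMP on $\tY$ and $\tP$ without column $j$, with the norm $f_{\hat X}$. Call
the estimate $X^{[j]}$, with a zero row inserted at $j$, and the residual $R^{[j]}$.
\item Report $\hat S=\{j:\ f_{\hat X}(R^{[j]})>(1+\gamma)/(1-\mu)\}$.
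\end{enumerate}
The decoder uses fewer than $(n+1)N$ iterations in all. Since
$f_Z^*(G)=\varepsilon\|GZ^\Hh\|_*+g^*(G)$, each match step is a convex program. It is a semidefinite
program of polynomial size if $g$ is a multiple of the Frobenius, spectral or nuclear norm, or a
weighted maximum or sum of column norms. We treat these programs as solved exactly; see Remark~4
for inexact solutions.

Two numbers describe a row $j\in S=\supp(X)$. Let $\nu(v)=\max\{|zv|:z\in\F^{1\times L},\ g(z)\le1\}$,
and put
\begin{align}
t_j&=\max_{v\ne0}\frac{|X(j)v|}{\varepsilon\|Xv\|_2+\nu(v)},\label{tj}\\
d_j(K)&=\min\big\{\operatorname{dist}(\tilde\phi_j,\operatorname{range}\tP_\Omega):\
S\setminus\{j\}\subseteq\Omega,\ j\notin\Omega,\ |\Omega|\le K\big\},\qquad K\ge k.\label{dj}
\end{align}
The denominator in (\ref{tj}) is the largest possible perturbation of the single measurement vector
$\tY v$. Thus $t_j$ is the best signal-to-noise ratio that any combination of the measurement
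vectors offers to row $j$.

\medskip\noindent\textbf{Theorem 1:}\quad
Let $N$, $\bar k$ and $\mu$ be as in (\ref{par}). Suppose that $\tP$ satisfies the RIP of order
$N+k\le n$ with constant $\delta<1$, and that $\mu\le1/5$. Then for every $k$-sparse $X$ and all
admissible perturbations, the following hold.
\begin{itemize}
\item[(a)] $\hat S\subseteq S$.
\item[(b)] $\hat S$ contains every $j\in S$ such that
\begin{equation}\label{suff}
t_j\,d_j(\bar k)>\frac{2(1+\gamma)}{1-\mu}.
\end{equation}
\item[(c)] If $j\notin\hat S$, then $X^{[j]}$, which has fewer than $N$ nonzero rows and does not use
row $j$, also explains the data:
\[
\tY=(\tP-E')X^{[j]}+B'\quad\text{with}\quad \|E'\|_2\le\lambda\varepsilon,\quad g(B')\le\lambda,
\quad \lambda=\frac{(1+\gamma)(1+\mu)}{(1-\mu)^2}.
\]
\item[(d)] $\|(\hat X-X)v\|_2\le\frac4{1-\delta}\big(\varepsilon\|Xv\|_2+\nu(v)\big)$ for all
$v\in\F^L$.
\end{itemize}

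\noindent\textbf{Theorem 2:}\quad
Let $K\ge k$, let $\tP$ satisfy the RIP of order $K+1$ with constant $\delta<1$, and put
$\mu=4\varepsilon/(1-\delta)$. Let $X$ be any $k$-sparse matrix, and suppose that $j\in\supp(X)$
satisfies
\begin{equation}\label{nec}
t_j\,d_j(K)\le\frac2{1+\mu}.
\end{equation}
Then there are a $K$-sparse $X'$ with $X'(j)=0$ and perturbations of rank at most one, with
$\|E\|_2,\|E'\|_2\le\varepsilon$ and $g(B),g(B')\le1$, such that
\[
(\tP-E)X+B=(\tP-E')X'+B'.
\]
Consequently, a decoder that never reports a false index for $K$-sparse signals misses $j$ under
some admissible perturbation of $X$.

\medskip\noindent\textit{Remark 1:}
Conditions (\ref{suff}) and (\ref{nec}) place the threshold at $t_jd_j=2$. Each row is judged
separately, so weak rows do not prevent the detection of strong ones. Apart from the factors
$1+\gamma$ and $1\pm\mu$, one gap remains. Our decoder is designed for $k$-sparse signals, for which
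the converse involves $d_j(k)$, whereas (\ref{suff}) involves $d_j(\bar k)$. Both distances lie in
$[\sqrt{1-\delta},\sqrt{1+\delta}]$. For $\delta$ bounded away from zero we do not close this gap.

\medskip\noindent\textit{Remark 2:}
Part (c) gives optimality on each input, and not only for the worst perturbation. Take any decoder,
of any complexity, that reports no false index for $(N-1)$-sparse signals when both budgets are
multiplied by $\lambda$. On every input covered by Theorem~1, its output is a subset of $\hat S$.

\medskip\noindent\textit{Remark 3:}
Let $g=\|\cdot\|_{\rm F}/\eta$, so that $\nu(v)=\eta\|v\|_2$. Let $\ell_j=(XX^\dag)_{jj}$ be the
leverage score of row $j$. Choosing $v=X(j)^\Hh$ and $v=X^\dag e_j$ in (\ref{tj}) gives
\begin{equation}\label{lev}
t_j\ge\max\left\{\frac{\|X(j)\|_2}{\varepsilon\|X\|_2+\eta},\
\frac{\sqrt{\ell_j}}{\varepsilon+\eta/\sigma_{\min}(X)}\right\}.
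\end{equation}
The first term replaces the $\|X\|_{\rm F}$ of the Frobenius bounds by $\|X\|_2$. The second becomes
independent of the singular values of $X$ as $\eta\to0$. OMPMMV cannot match it, even with extra
iterations. Take $\tP=I$, $B=0$, $X(1)=(D,0)$, $X(2)=(0,1)$ and $E=-\varepsilon ue_1^\Hh$, where
$0<\varepsilon\le1/20$ and the unit vector $u$ has equal entries on $p$ further indices. Both
leverage scores equal one. Yet for $D>\sqrt p/\varepsilon$, OMPMMV selects all $p$ false indices
before index $2$.

\medskip
Three special situations are worth stating separately. In each, the assumptions of Theorem~1 are in
force.

\medskip\noindent\textbf{Corollary 1:}\quad
Row $j$ is reported if $t_j>2(1+\gamma)/((1-\mu)\sqrt{1-\delta})$. If
$t_j\le2/((1+\mu)\sqrt{1+\delta})$, the ambiguity of Theorem~2 occurs with a $k$-sparse $X'$. In
particular, for a Gaussian $\tP$ with $m\ge c\gamma^{-3}k\log(en/k)$ and a large absolute constant
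$c$, with high probability the threshold is $t_j=2\,(1+O(\gamma+\varepsilon))$ for all $k$-sparse
signals at once.

\medskip\noindent\textbf{Corollary 2:}\quad
Suppose that only the measurements are perturbed, so that $\varepsilon=0$. Row $j$ is reported if
$g(X(j))\,d_j(\bar k)>2(1+\gamma)$. It is ambiguous among $k$-sparse signals if
$g(X(j))\,d_j(k)\le2$.

\medskip
Thus the Frobenius, spectral and nuclear budgets share one threshold, although their noise sets
differ greatly. Other budgets do not. If the norms of the columns of $B$ sum to at most $\eta$, then
$g(X(j))=\|X(j)\|_1/\eta$. This is up to $\sqrt L$ times what the implied bound
$\|B\|_{\rm F}\le\eta$ would give.

\medskip\noindent\textbf{Corollary 3:}\quad
Suppose that only the sensing matrix is perturbed, so that $B=0$ and $\varepsilon>0$, and let
$X\ne0$. Run the decoder with $g=\|\cdot\|_{\rm F}/\eta$ and
$\eta=\gamma\varepsilon\sigma_{\min}(\tY)/2$. Row $j$ is reported if
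\[
\varepsilon<\frac{1-\mu}{(1+\gamma)^2}\cdot\frac{d_j(\bar k)\sqrt{\ell_j}}2 .
\]
If $\varepsilon\ge(1+\mu)\,d_j(k)\sqrt{\ell_j}/2$, it is ambiguous among $k$-sparse signals, with
$B=B'=0$.

\medskip
The leverage scores sum to the rank $r$ of $X$. If the $k$ scores are equal and $\delta$, $\gamma$
and $r/k$ are small, the critical perturbation is therefore about $\frac12\sqrt{r/k}$. Compared with
a single measurement vector, the gain is $\sqrt r$, however ill-conditioned $X$ may be.

Theorem~1 rests on the following property of VOMP.

\medskip\noindent\textbf{Theorem 3:}\quad
Let $f$ be any left-invariant norm, and let $\Phi$ satisfy the RIP of order $N+k$ with constant
$\delta<1$. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $s=N\ge2k(1+1/\gamma)(1+\delta)/(1-\delta)$ for some $\gamma>0$, and $C=1+\gamma$.
\item[(ii)] $s=k$, $N=2k$, $\delta<1/\sqrt3$, and
$C=1+2(1+\delta)^2/(\sqrt{1-\delta^2}-\sqrt2\,\delta)^2$.
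\end{itemize}
Then for every $Y$ and every $k$-sparse $X$, the output of VOMP has fewer than $N$ nonzero rows and
satisfies
\begin{equation}\label{oracle}
f(Y-\Phi\hat X)\le C\,f(Y-\Phi X),\qquad
f(\hat X-X)\le\frac{1+C}{\sqrt{1-\delta}}\,f(Y-\Phi X).
\end{equation}

\noindent\textit{Remark 4:}
The constants do not depend on $f$ or $L$. If the match step only finds $G$ with $f^*(G)\le1$ and
$\langle G,R\rangle\ge(1-\xi)f(R)$, where $0\le\xi<1$, the same proof gives (\ref{oracle}) with
$C/(1-\xi)$ in place of $C$.

\medskip\noindent\textit{Remark 5:}
Several ingredients have precedents. The matrix $G$ is the norming functional used by greedy
algorithms in Banach spaces, whose guarantees depend on the smoothness of the norm
\cite{Temlyakov}. The counting of votes is a primal--dual argument in the manner of Bar-Yehuda and
Even \cite{BE}. Correlations are also accumulated up to a threshold in the inverse scale space method
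\cite{aISS}. For losses that are smooth and strongly convex on sparse vectors, Axiotis and Sviridenko
\cite{AS} obtained sparsity linear in the restricted condition number, as in (i). They use a random
choice weighted by squared coefficients, which plays a role similar to our votes. The bound
$\delta_{3k}<1/\sqrt3$ in (ii) is the one known for hard thresholding pursuit in the Frobenius norm
\cite{Foucart}. What is new in Theorem~3 is that the norm is arbitrary, subject only to
(\ref{ideal}).

\medskip
The norm has to be an input of the algorithm. A single estimate cannot serve all left-invariant
norms unless the number of measurements grows with $L$.

\medskip\noindent\textbf{Proposition 1:}\quad
Suppose that a map $Y\mapsto\hat X$ and a constant $C$ satisfy $f(\hat X-X)\le Cf(Y-\Phi X)$ for all
$Y$, all $k$-sparse $X$ and all left-invariant $f$. Then $m\ge\min\{n,(L+1)k\}$.

\section{Proofs}

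\subsection{Some Lemmas}

The first lemma converts a bound in an arbitrary left-invariant norm into a Euclidean one.

\medskip\noindent\textbf{Lemma 1:}\quad
Let $f^*(G)\le1$ and $\langle G,R\rangle>0$, and define $\rho$ as in Table~\ref{alg}. Then $\rho$ is
positive semidefinite, has trace one, and has range inside that of $R$. For every orthogonal
projection $\Pi$,
\[
\tr(\Pi\rho)\le f(\Pi R)/\langle G,R\rangle .
\]

\begin{proof}
The square matrix $T=RG^\Hh$ satisfies $\|T\|_*\ge\operatorname{Re}\tr T=\langle G,R\rangle>0$, and
$\rho$ has the same range as $T$. This gives the first claims. Write $T=(TT^\Hh)^{1/2}O$ with $O$
unitary. Then
\[
\|T\|_*\tr(\Pi\rho)=\tr(\Pi RG^\Hh O^\Hh)=\langle G,O^\Hh\Pi R\rangle\le f(O^\Hh\Pi R)\le f(\Pi R).
\qedhere
\]
\end{proof}

\noindent\textbf{Lemma 2:}\quad
Let $\Omega$ and $J'$ be disjoint, and let $\Phi$ satisfy the RIP of order $|\Omega\cup J'|$ with
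constant $\delta$. Every $y$ in the range of $\Phi_\Omega$ obeys
\[
\|\Phi_{J'}^\Hh y\|_2\le\frac{\delta}{\sqrt{1-\delta^2}}\,\|\Phi_\Omega^\Hh y\|_2 .
\]

\begin{proof}
Write $y=\Phi_\Omega c$, $p=\|\Phi_\Omega^\Hh y\|_2$ and $q=\|c\|_2$. The RIP on $\Omega\cup J'$
gives $\|\Phi_\Omega^\Hh y-c\|_2^2+\|\Phi_{J'}^\Hh y\|_2^2\le\delta^2q^2$. Hence
$\|\Phi_{J'}^\Hh y\|_2^2\le\delta^2q^2-(q-p)^2$. The maximum of the right side over $q$ is
$\delta^2p^2/(1-\delta^2)$.
\end{proof}

The best single index may be false. The next lemma shows that the true support nevertheless
receives a fixed share of the votes.

\medskip\noindent\textbf{Lemma 3:}\quad
Let $\Phi$, $s$, $N$ and $C$ be as in Theorem~3. Let $|S|\le k$ and $|S\cup\Lambda|\le N$. Let $\rho$
be positive semidefinite with trace one, and suppose that $\Phi_\Lambda^\Hh\rho=0$ and
\[
\tau:=\tr(P_{S\cup\Lambda}^\perp\rho)<1/C .
\]
Put $h_j=\phi_j^\Hh\rho\,\phi_j$, and let $J$ index the $s$ largest $h_j$. Then
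\begin{equation}\label{share}
h(J\cap S)>\frac kN\,h(J).
\end{equation}

\begin{proof}
Let $U=\rho^{1/2}$ and $\Omega=S\cup\Lambda$. Then $h_j=\|\phi_j^\Hh U\|_2^2$, $\|U\|_{\rm F}=1$ and
$\|P_\Omega^\perp U\|_{\rm F}^2=\tau$. Since $h$ vanishes on $\Lambda$,
\begin{equation}\label{hS}
h(S)=\|\Phi_\Omega^\Hh P_\Omega U\|_{\rm F}^2\ge(1-\delta)(1-\tau)>0 .
\end{equation}

In case (i), $h(J)=\|\Phi_J^\Hh U\|_{\rm F}^2\le1+\delta$ and $1-\tau>\gamma/(1+\gamma)$. Therefore
\[
h(S)>\frac{(1-\delta)\gamma}{1+\gamma}\ge\frac{2k}N(1+\delta)\ge\frac{2k}N\,h(J).
\]
Every index outside $J$ has $h_j\le h(J)/N$, so $h(S\setminus J)\le(k/N)h(J)$. Subtracting gives
(\ref{share}).

In case (ii), let $J'=J\setminus\Omega$, so that $h(J\setminus S)=h(J')$ and $|\Omega\cup J'|\le3k$.
Split $U=P_\Omega U+P_\Omega^\perp U$ and apply Lemma~2 to the columns of $P_\Omega U$. Together with
(\ref{hS}), this gives
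\[
\sqrt{h(J')}\le\frac{\delta\sqrt{h(S)}}{\sqrt{1-\delta^2}}+\sqrt{(1+\delta)\tau}
\le\frac{\delta+(1+\delta)\sqrt{\tau/(1-\tau)}}{\sqrt{1-\delta^2}}\,\sqrt{h(S)} .
\]
As $\tau/(1-\tau)<1/(C-1)$, the numerator is less than $\sqrt{(1-\delta^2)/2}$. Thus
$2h(J\setminus S)<h(S)$. Also $|S\setminus J|\le|J\setminus S|$ and $J$ holds the largest entries, so
$h(S\setminus J)\le h(J\setminus S)$. It follows that
$2h(J\setminus S)<h(J\cap S)+h(J\setminus S)$, which is (\ref{share}) for $N=2k$.
\end{proof}

The last lemma concerns the norms (\ref{fZ}). Its third part is what allows an estimate of $X$ to
stand in for $X$ in their definition.

\medskip\noindent\textbf{Lemma 4:}\quad
Each $f_Z$ is a left-invariant norm, and the following hold.
\begin{itemize}
\item[(a)] $\|Mv\|_2\le f_Z(M)\,(\varepsilon\|Zv\|_2+\nu(v))$ for all $M$ and $v$.
\item[(b)] $t_j=f_X(X(j))$.
\item[(c)] If $\varepsilon f_Z(Z'-Z)\le\mu<1$, then $(1-\mu)f_{Z'}\le f_Z\le(1+\mu)f_{Z'}$.
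\end{itemize}

\begin{proof}
For each number of rows, the set $\{AZ+B':\|A\|_2\le\varepsilon,\ g(B')\le1\}$ is compact, convex and
balanced, and it contains the unit ball of $g$. Left multiplication by a contraction maps such a set
into the corresponding one. So $f_Z$ is a left-invariant norm.

Among row vectors, its unit ball is $\{a^\Hh Z+z:\|a\|_2\le\varepsilon,\ g(z)\le1\}$. The maximum of
$|xv|$ over $x$ in this ball is $\varepsilon\|Zv\|_2+\nu(v)$. Applying this to the rows $u^\Hh M$
with $\|u\|_2=1$ proves (a). Since a norm is the dual of its dual, it also proves (b).

For (c), let $M=AZ'+B'$ with $\|A\|_2\le t\varepsilon$, $g(B')\le t$ and $t=f_{Z'}(M)$. Then
$M=(AZ+B')+A(Z'-Z)$, and hence
\[
f_Z(M)\le\big(1+\varepsilon f_Z(Z'-Z)\big)f_{Z'}(M).
\]
This is the upper bound. Exchanging $Z$ and $Z'$ gives $f_{Z'}\le(1+\beta)f_Z$, where
$\beta=\varepsilon f_{Z'}(Z'-Z)$. Evaluating at $Z'-Z$ yields $\beta\le(1+\beta)\mu$, so
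$1+\beta\le1/(1-\mu)$.
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
Let $S=\supp(X)$ and $W=Y-\Phi X$. By Lemma~1, $\Phi_\Lambda^\Hh\rho=0$ in every iteration, so $h$
vanishes on $\Lambda$ and each selected index is new. The choice of $\theta$ keeps $0\le w_j\le1$ for
all $j$, and $w_j=1$ on $\Lambda$.

Suppose that the final residual has $f(R)>Cf(W)$. Then so does every earlier residual, and in
particular none is zero. For the analysis, allow the algorithm $N$ iterations instead of $N-1$. We
show by induction that it completes all $N$, and that after each of them
\begin{equation}\label{inv}
\sum_{j=1}^nw_j<\frac Nk\,w(S).
\end{equation}
At the start of an iteration, (\ref{inv}) holds at least with $\le$, because initially $w=0$. Since
$w(S)\le k$,
\[
|\Lambda\setminus S|\le\sum_{j\notin S}w_j\le\Big(\frac Nk-1\Big)w(S)\le N-k .
\]
Thus $|S\cup\Lambda|\le N$. The match step has $\langle G,R\rangle=f(R)$, so Lemma~1 and (\ref{res})
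give
\[
\tr(P_{S\cup\Lambda}^\perp\rho)\le\frac{f(P_{S\cup\Lambda}^\perp W)}{f(R)}\le\frac{f(W)}{f(R)}<\frac1C .
\]
Lemma~3 applies, so $h\ne0$ and the iteration is completed. It adds $\theta h(J)$ to the left side of
(\ref{inv}) and $(N/k)\theta h(J\cap S)$ to the right side. Here $\theta>0$ in the first iteration
and $\theta\ge0$ afterwards. By (\ref{share}), inequality (\ref{inv}) holds after the iteration.

After $N$ iterations,
\[
N=|\Lambda|\le\sum_{j=1}^nw_j<\frac Nk\,w(S)\le N,
\]
which is a contradiction. This proves the first bound in (\ref{oracle}). The second follows from
(\ref{ripf}), because $\hat X-X$ is $(N+k)$-sparse and $\Phi(\hat X-X)=W-R$.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Write $\tY=\tP X+W$ with $W=B-EX$. Only the columns of $E$ in $S$ act on $X$, so (\ref{adm}) gives
$f_X(W)\le1$. Note that $\mu\le1/5$ means $\varepsilon\le(1-\delta)/20$.

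We begin with the first run. If $M=A\tY+B'$ with $\|A\|_2\le t\varepsilon$ and $g(B')\le t$, then
$M=(A\tP_SX|_S+B')+AW$. Therefore
\begin{equation}\label{c1}
f_X\le(\sqrt{1+\delta}+\varepsilon)\,f_{\tY}.
\end{equation}
Next, $X|_S=\tP_S^\dag(\tY-W)$ gives
\[
W=(B-E_S\tP_S^\dag\tY)+E_S\tP_S^\dag W,\qquad \|E_S\tP_S^\dag\|_2\le\varepsilon/\sqrt{1-\delta}.
\]
Hence $f_{\tY}(W)\le(1+\varepsilon f_{\tY}(W))/\sqrt{1-\delta}$, that is,
$f_{\tY}(W)\le1/(\sqrt{1-\delta}-\varepsilon)$. Theorem~3(i) and (\ref{c1}) now yield
\begin{equation}\label{first}
f_X(\hat X-X)\le\frac{(\sqrt{1+\delta}+\varepsilon)(2+\gamma)}
{\sqrt{1-\delta}\,(\sqrt{1-\delta}-\varepsilon)}
\le\frac{1.47\cdot2.5}{0.95\,(1-\delta)}\le\frac4{1-\delta}.
\end{equation}
Lemma~4(a) turns this into part (d). Lemma~4(c) gives
\begin{equation}\label{equiv}
(1-\mu)f_{\hat X}\le f_X\le(1+\mu)f_{\hat X}.
\end{equation}

Suppose that $j\notin S$. Deleting column $j$ preserves the RIP and leaves $X$ available as a
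$k$-sparse competitor. By Theorem~3(i) and (\ref{equiv}),
\[
f_{\hat X}(R^{[j]})\le(1+\gamma)f_{\hat X}(W)\le\frac{1+\gamma}{1-\mu}.
\]
So $j\notin\hat S$, which proves (a).

Now let $j$ be any index outside $\hat S$. By (\ref{equiv}),
\begin{equation}\label{Rj}
f_X(R^{[j]})\le\frac{(1+\gamma)(1+\mu)}{1-\mu}.
\end{equation}
Since $\tP(X-X^{[j]})=R^{[j]}-W$, it follows that
\begin{equation}\label{diff}
f_X\big(\tP(X-X^{[j]})\big)\le\frac{2+\gamma+\gamma\mu}{1-\mu}\le\frac{2(1+\gamma)}{1-\mu}.
\end{equation}

If $j\in S$, put $\Omega=(S\cup\supp(X^{[j]}))\setminus\{j\}$, and let $b$ be the component of
$\tilde\phi_j$ orthogonal to the range of $\tP_\Omega$. Then $|\Omega|\le\bar k$, so
$\|b\|_2\ge d_j(\bar k)>0$. Moreover,
\[
b^\Hh\tP(X-X^{[j]})=\|b\|_2^2\,X(j).
\]
Apply $f_X$ and use (\ref{ideal}), (\ref{diff}) and Lemma~4(b). The result is
$t_j\|b\|_2\le2(1+\gamma)/(1-\mu)$, so (\ref{suff}) fails. This proves (b).

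Finally, for every $j\notin\hat S$, (\ref{ripf}) and (\ref{diff}) give
\[
f_X(X^{[j]}-X)\le\frac{3.75}{\sqrt{1-\delta}}\le\frac4{1-\delta}.
\]
By Lemma~4(c) and (\ref{Rj}), $f_{X^{[j]}}(R^{[j]})\le\lambda$. In view of (\ref{fZ}), this says that
$R^{[j]}=B'-E'X^{[j]}$ with $\|E'\|_2\le\lambda\varepsilon$ and $g(B')\le\lambda$. Substituting into
$\tY=\tP X^{[j]}+R^{[j]}$ proves (c).
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
We use a two-point argument, in which the perturbations move two signals to their common midpoint.
Write $t=t_j$ and $d=d_j(K)$, and let $\Omega$ attain the minimum in (\ref{dj}). There is a vector
$u$ supported on $\Omega\cup\{j\}$, with $u_j=1$, such that $b=\tP u$ has norm $d$. The RIP gives
$\|u\|_2\le d/\sqrt{1-\delta}$. Define
\[
X'=X-uX(j).
\]
Then $\supp(X')\subseteq\Omega$ and $\tP X-\tP X'=bX(j)$.

By Lemma~4(b), we may write
\begin{equation}\label{dec}
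X(j)=a^\Hh X+z,\qquad \|a\|_2\le t\varepsilon,\qquad g(z)\le t .
\end{equation}
Put $\zeta=a^\Hh u$. Then $|\zeta|\le td\varepsilon/\sqrt{1-\delta}\le td\mu/4$, so (\ref{nec})
implies
\begin{equation}\label{zeta}
|1-\zeta|\ge1-td\mu/4\ge td/2>0 .
\end{equation}
Substituting $X=X'+uX(j)$ into (\ref{dec}) gives $(1-\zeta)X(j)=a^\Hh X'+z$. Now set
\[
E=\frac{ba^\Hh}2,\qquad B=-\frac{bz}2,\qquad
E'=-\frac{ba^\Hh}{2(1-\zeta)},\qquad B'=\frac{bz}{2(1-\zeta)} .
\]
Since $td\le2$, we have $\|E\|_2\le\varepsilon$ and $g(B)\le1$. By (\ref{zeta}), the same bounds hold
for $E'$ and $B'$. Lastly,
\[
(\tP-E)X+B=\tP X-\tfrac12bX(j)=\tP X'+\tfrac12bX(j)=(\tP-E')X'+B' .
\]
Both signals thus produce the same pair $(\tY,\tP)$, and $j$ is a false index for $X'$.
\end{proof}

\subsection{Proofs of the Corollaries and of Proposition 1}

\begin{proof}[Proof of the corollaries]
For $k\le K\le\bar k$, the distance $d_j(K)$ is at most $\|\tilde\phi_j\|_2\le\sqrt{1+\delta}$. It
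equals $\|\tP u\|_2$ for a $(K+1)$-sparse $u$ with $u_j=1$, so it is at least $\sqrt{1-\delta}$.
Theorems~1 and~2 then give the first two claims of Corollary~1. For the Gaussian claim take
$\delta=\gamma$, so that $N+k=O(k/\gamma)$.

If $\varepsilon=0$, then $\mu=0$ and $f_X=g$. Corollary~2 follows from Lemma~4(b).

For Corollary~3, the singular values of $\Phi_S=\tP_S-E_S$ lie in $(0,2]$. Hence $\tY=\Phi X$ has the
same rank as $X$, and $\sigma_{\min}(\tY)\le2\sigma_{\min}(X)$. By (\ref{lev}),
$t_j\ge\sqrt{\ell_j}/((1+\gamma)\varepsilon)$, and Theorem~1(b) gives the first claim. The proof of
Theorem~2 uses only (\ref{dec}) and $td\le2/(1+\mu)$. For the second claim, apply it with
$a=XX^\dag e_j$, $z=0$ and $t=\sqrt{\ell_j}/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition 1]
Take $f(M)=\|Mv\|_2+\xi\|M\|_{\rm F}$ and let $\xi\downarrow0$. This shows that $\hat Xv=Xv$ whenever
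$X$ is $k$-sparse and $Yv=\Phi Xv$.

Let $u$ be an $(L+1)k$-sparse vector with $\Phi u=0$. Write $u=x_0+x_1+\dots+x_L$ with $k$-sparse
terms, and put $Y=\Phi[x_1,\dots,x_L]$. The choice $v=e_i$, $X=x_ie_i^\Hh$ forces $\hat Xe_i=x_i$ for
each $i\ge1$. The choice $v=e_1+\dots+e_L$, $X=-x_0e_1^\Hh$ forces $\hat Xv=-x_0$. Hence $u=0$. So
any $\min\{n,(L+1)k\}$ columns of $\Phi$ are linearly independent.
\end{proof}

\section{Conclusion}

Under general perturbations, the detection of a row is governed by the product of its best
signal-to-noise ratio over all combinations of the measurement vectors and the distance of its
column from competing supports. For sensing matrices with $\delta<1$ at the order required by
Theorem~1, and for $\varepsilon\le(1-\delta)/20$, the critical value of this product is $2$, up to
the factors and the slack in sparsity described in Remark~1. A greedy decoder reaches it by letting
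indices accumulate votes in a norm fitted to the perturbations. Two questions remain open: whether
the slack between $k$ and $\bar k$ can be removed in polynomial time when $\delta$ is not small, and
what the exact threshold is when $\varepsilon$ is comparable to $1-\delta$.

\end{document}
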